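\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Out}{\mathsf{Out}}
\DeclareMathOperator{\Diff}{Diff}

\title{The power of memory in random local access to $k$-\textsf{SAT} solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{random local access} algorithm reveals a uniformly random satisfying assignment of a $k$-CNF formula one variable at a time, while probing only a small part of the formula. Dong and Mani require such an algorithm to be \emph{memory-less}: different queries share a random tape and nothing else. We ask what this requirement costs, and show that the cost can be as large as possible.

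For every large $k$ we construct families of $n$-variable $k$-CNFs of degree $O(2^{k/2})$ on which an algorithm with memory gives exact access with $O_k(1)$ expected probes per query. On the same families, an algorithm with $s$ bits of memory and $t$ probes per query needs $(s+1)t=\Omega_k(n)$, even if it is allowed a small constant error. A second construction, of degree $O_\eps(2^{k/2})$, separates constant expected \emph{time} with memory from $\Omega(n^{1-\eps})$ probes without it. In the other direction, for families closed under deleting clauses and for polynomially small error, memory can be removed at the price of a factor $O(\log^2 n)$ in the distance to which the algorithm probes.
\end{abstract}

\section{Introduction}

Drawing a uniformly random solution of a $k$-\textsf{SAT} formula is a central problem in the theory of sampling. Let $\Phi$ be an $n$-variable \emph{$(k,d)$-formula}, meaning a CNF with $k$ distinct variables in each clause and with each variable in at most $d$ clauses. Write $\mu_\Phi$ for the uniform distribution on its satisfying assignments. We treat $k$ as a large constant and let $n$ grow.

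By the Lov\'asz local lemma, $\Phi$ is satisfiable when $d\le 2^k/(2\ee k)$. Sampling requires a smaller degree. Moitra~\cite{Moi19} gave the first polynomial-time sampler for general formulas with $d$ exponential in $k$. After a series of improvements, including~\cite{FGYZ21,HWY22,WY24}, Liu, Wang, Yin, Zhang and Zhou~\cite{LWYZZ26} obtained an exact sampler with near-linear expected running time for $d\lesssim 2^{k/2}/k$. On the other side, approximate counting is NP-hard for $d\ge 5\cdot 2^{k/2}$~\cite{BGGGS19}.

Following~\cite{GGN10,BRY20}, Dong and Mani~\cite{DM25} studied a more demanding task. Their algorithm receives a variable and returns its value in a random solution, and it is
\begin{enumerate}[(a)]
\item \emph{consistent}: all answers come from one assignment, whose law is close to $\mu_\Phi$;
\item \emph{sublinear}: a query costs $o(n)$;
\item \emph{memory-less}: nothing passes from one query to the next except a public random tape.
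\end{enumerate}
They achieve polylogarithmic cost for $d\le 2^{k/400}$. As they point out, the recursive sampler of He, Wang and Yin~\cite{HWY22} already draws a single variable in constant expected time, but it does not directly give (a) and (c). A similar division appears for spin systems. Samplers that trace a Markov chain backwards in time~\cite{FGWWY25,LWY25} get consistency from a shared tape. The sampler of Anand and Jerrum~\cite{AJ22} and the recent sampler of Liu, Wang, Yin and Zhou~\cite{LWYZ26} instead store their answers and condition on them. This suggests a question that we have not found in the literature.
\begin{quote}
\emph{Is (c) a real restriction? Can local access to $\mu_\Phi$ that uses memory always be made memory-less at a modest cost?}
\end{quote}

There are reasons to expect that it can. In a search problem, memory lets an algorithm steer towards a convenient solution, but the law of a sampler's answers is prescribed. Moreover, the public tape can already make global choices, such as which of several phases to use. We show that the gap can nevertheless be as large as possible. A formal version of the following statement is Theorem~\ref{t:formal}.

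\begin{theorem}[Main theorem: informal]\label{t:main}
For every large $k$ there are families of $(k,O(2^{k/2}))$-formulas with the following properties. With memory, $\mu_\Phi$ can be accessed exactly with $O_k(1)$ expected probes per query. With $s$ bits of memory and a small enough constant error, $\Omega_k(n/(s+1))$ probes per query are necessary.

For every $\eps>0$ and every $k$ large in terms of $\eps$, there are also families of degree $O_\eps(2^{k/2})$ on which the algorithm with memory takes constant expected time, and the lower bound is $\Omega(n^{1-\eps}/(s+1))$.
\end{theorem}

These formulas satisfy the local lemma condition by an exponential margin. Their degree is within a factor $O(k)$ of the range covered by~\cite{LWYZZ26}. For the first families, the memory-less lower bound holds even if only a constant number of queries at a time must be answered consistently. In particular, no general reduction turns constant-cost samplers for small sets of variables into sublinear memory-less access.

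Both constructions use expanders. Our second result shows that for families closed under deleting clauses, memory hardly reduces the distance at which an algorithm must look. We say that an algorithm has \emph{radius} $r$ if on query $v$ it only probes variables within distance $r$ of $v$.

\begin{theorem}\label{t:radius}
Let $\cF$ be a family of satisfiable $(k,d)$-formulas on $n$ variables that is closed under deleting clauses. Suppose that $\cF$ has an access algorithm with unlimited memory, radius $r\ge1$ and error $\delta$. Then for every fixed $c>0$ it has a memory-less access algorithm with radius $O(r\log^2 n)$ and error at most $2dn\delta+n^{-c}$.
\end{theorem}

If balls in the formulas grow polynomially, as on a lattice, and $r$ is polylogarithmic, then the resulting memory-less algorithm makes polylogarithmically many probes.

The closest earlier work concerns search problems. G\"o\"os, Hirvonen, Levi, Medina and Suomela~\cite{GHLMS16} proved a linear gap between deterministic local computation algorithms with and without memory. Their problem is to elect a leader between two disconnected components, so its constraint is not local, and $O(\log n)$ bits of memory solve it. Akbari et al.~\cite{AELMSS23} showed that global memory reduces the radius needed to $3$-color a bipartite graph from polynomial to logarithmic, in contrast with Theorem~\ref{t:radius}. For sampling, the probe lower bounds of~\cite{LWYZ26} already hold for one query, so they do not distinguish the two models. To our knowledge, Theorem~\ref{t:main} is the first separation of the two models for a Gibbs distribution, and the first lower bound on the memory needed to access one.

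Our formulas encode linear systems built from expander codes~\cite{Tan81,SS96}, with the right-hand side written in the signs of the literals. The local codes have large distance and large dual distance. Distance ensures that changing one bit of the right-hand side changes a constant fraction of the solution, and this gives the lower bound. Sensitivity was connected to local computation in~\cite{VY21}, and codes were used to bound it from below in~\cite{YZ26}. Dual distance ensures that a small set of values depends on few bits of the right-hand side. This is the principle behind closure arguments in proof complexity~\cite{AR01} and behind private circuits~\cite{ISW03}.

Two obstacles remain. First, a closure argument bounds only the total cost of a sequence of queries, and a single query can set off a long cascade. We bound the expected cost of each query by randomizing the threshold of the closure. Second, writing a parity constraint on $k$ variables directly takes $2^{k-1}$ clauses, which is outside the local lemma regime. We adapt the block encoding of~\cite{BGGGS19} so that a solution of the formula is a solution of the linear system with a few vertices erased. The erased set has an explicit law, which keeps the algorithms exact, and a Peierls argument shows that erasures do not destroy sensitivity.

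\section{Preliminaries}

\subsection*{Notation}
Formulas have variable set $V$ with $|V|=n$. Two variables are adjacent if they share a clause. In a graph, $e(T)$ is the number of edges inside $T$, and $e(S,T)$ is the number of adjacent ordered pairs in $S\times T$. Euler's number is written $\ee$. We write $f\lesssim g$ if $f\le Ag$ for an absolute constant $A$. Running time is measured on a word RAM, with one unit charged per dictionary operation as in~\cite{LWYZ26}.

\subsection{Random local access with and without memory}

\begin{definition}[Access algorithm]\label{d:access}
Let $\cF$ be a family of satisfiable formulas on $V$. An \emph{access algorithm} for $\cF$ answers queries $v\in V$, one at a time, about an unknown $\Phi\in\cF$. It learns about $\Phi$ through \emph{probes}, where a probe at a variable returns the clauses containing it. It has an unbounded public random tape, fresh private coins, and a memory that is initially empty and persists between queries.
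\begin{itemize}
\item It \emph{uses $s$ bits} if the memory has at most $2^s$ possible states between queries. It is \emph{memory-less} if $s=0$. Space used within a query is not counted.
\item It has \emph{error} $\delta$ if for every $\Phi\in\cF$ and every sequence $v_1,\dots,v_q$, possibly with repetitions, the answers are within total variation distance $\delta$ of $(\sigma(v_1),\dots,\sigma(v_q))$ for $\sigma\sim\mu_\Phi$. It is \emph{exact} if $\delta=0$.
\item For $t\ge1$, it is a \emph{$(t,\delta)$-algorithm} if it has error $\delta$ and, for every $\Phi$ and every sequence, each query makes more than $t$ probes with probability at most $\delta$.
\end{itemize}
\end{definition}

A bound on the expected cost per query must hold for every formula and at every position of every sequence. By Markov's inequality, an algorithm with error $\delta$ and $t$ expected probes is a $(t/\delta,\delta)$-algorithm. A random local access implementation in the sense of~\cite{DM25} with $t$ probes gives a memory-less $(t,o(1))$-algorithm, since its answers depend only on $\Phi$ and the tape. Our lower bounds therefore apply to both notions.

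\subsection{Expanders and local codes}
Throughout, $\rho$ is a large multiple of $200$ and $D:=1600\rho$.

By Friedman's theorem~\cite{Fri08}, for every large $N$ there is a simple $D$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt D$. We call such a graph an \emph{expander}. The expander mixing lemma gives
\begin{equation}\label{e:mix}
e(S,T)\le \frac{D|S||T|}{N}+2\sqrt{D|S||T|}\qquad\text{for all vertex sets } S,T.
\end{equation}

\begin{definition}
Let $K\subset W\subset\FF_2^D$ be subspaces with $\dim K=3D/4$ and $\dim W=3D/4+8\rho$. The pair $(K,W)$ is \emph{good} if every nonzero word of $W$ and every nonzero word of $K^\perp$ has weight greater than $16\rho=D/100$.
\end{definition}

\begin{lemma}\label{l:good}
For large $\rho$, at least half of the pairs with these dimensions are good.
\end{lemma}
\begin{proof}
At most $2^{0.09D}$ words have weight at most $D/100$. For a uniformly random pair, a fixed nonzero word lies in $W$ with probability at most $2^{-0.245D}$, and in $K^\perp$ with probability at most $2^{-3D/4}$. A union bound finishes the proof.
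\end{proof}

For a good pair, the condition on $K^\perp$ means that any $16\rho$ coordinates of a uniform word in a coset of $K$ are independent fair bits.

\section{A family of $k$-\textsf{SAT} formulas from a linear network}\label{s:encode}

In this section we describe the encoding and state the four results from which the main theorem follows.

\begin{definition}[Linear network]
A \emph{network of width $\Delta$} has a simple graph $G=(U,E)$ with $N$ vertices and maximum degree at most $\Delta$, and a set $I\subseteq U$ of \emph{sources}. Each vertex $u$ has an unknown $w_u$ in an $\FF_2$-vector space $W_u$ with $2\le\dim W_u\le\Delta$. The \emph{equations} of the network are
\begin{equation}\label{e:net}
g_u(w_u)=b_u\quad(u\in I),\qquad\qquad f_{u,e}(w_u)+f_{v,e}(w_v)=\xi_e\quad(e=uv\in E),
\end{equation}
where $g_u$ and $f_{u,e}$ are fixed linear forms. We require the left-hand sides to be linearly independent, so every right-hand side $(b,\xi)$ has the same number of solutions.
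\end{definition}

Let $\Sigma_u(b)=\{x\in W_u:g_u(x)=b_u\}$ if $u$ is a source, and $\Sigma_u(b)=W_u$ otherwise. Its size $q_u$ does not depend on $b$.

\begin{definition}[Partial solution]
A \emph{partial solution for $b$} assigns to each $u$ a value $w_u\in\Sigma_u(b)\cup\{\perp\}$, so that $f_{u,e}(w_u)=f_{v,e}(w_v)$ for every edge $e=uv$ with $w_u,w_v\ne\perp$. Its \emph{erased set} is $X(w)=\{u:w_u=\perp\}$. For two partial solutions we put
\[
\Diff(w,w')=\{u\notin X(w)\cup X(w'):w_u\ne w'_u\}.
\]
A source $i$ is \emph{clean} for $w$ if $|S\cap X(w)|<|S|/8$ for every connected set $S\ni i$.
\end{definition}

We now define a formula $\Phi_b$ for each $b\in\FF_2^I$. Suppose first that $k=2h$ with $h>\Delta$, and set
\[
z:=(10^4\Delta)^{-8},\qquad M:=2^{h+\Delta}/z .
\]
Identify each element of $W_u$ with a string in $\{0,1\}^h$ by fixing a basis and padding with zeros.
\begin{enumerate}
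\item Each vertex $u$ has a \emph{cloud} of $M$ disjoint \emph{blocks} of $h$ variables. A variable is named by its vertex, block and position. Under an assignment, a block at $u$ is \emph{active with value $x$} if it spells a string $x\in\Sigma_u(b)$.
\item For every two blocks at $u$ and all distinct $x,x'\in\Sigma_u(b)$, one clause forbids the first block to spell $x$ while the second spells $x'$.
\item For every edge $e=uv$, every block at $u$, every block at $v$, and all $x\in\Sigma_u(b)$ and $x'\in\Sigma_v(b)$ with $f_{u,e}(x)\neq f_{v,e}(x')$, one clause forbids the two blocks to spell $x$ and $x'$.
\end{enumerate}
If $k=2h+1$, we also attach a dummy variable to each block. We replace each clause $C$ by $C\vee y$ and $C\vee\neg y$, where $y$ is the dummy of its first block. The dummies are unconstrained, and we ignore them from now on.

\begin{example}
To see the effect of these clauses, disregard the size conditions and take $h=2$ and $W_u=\FF_2$. The active strings are $00$ and $10$. Two blocks $(x_1,x_2)$ and $(y_1,y_2)$ at $u$ receive the clauses
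\[
(x_1\vee x_2\vee\neg y_1\vee y_2)\wedge(\neg x_1\vee x_2\vee y_1\vee y_2).
\]
They force $x_1=y_1$ only when $x_2=y_2=0$. For large $h$ this is a very weak constraint. But $M$ is a large multiple of $2^h$, so a typical cloud has many active blocks, and they must all agree.
\end{example}

Every variable lies in at most $2(\Delta+1)4^\Delta M=O_\Delta(2^{k/2})$ clauses. Step 2 puts $q_u(q_u-1)$ clauses on a pair of blocks, and by linear independence step 3 puts $q_uq_v/2$. Hence the formulas $\Phi_b$ differ only in the signs of their literals. A probe at the first variable of the cloud of $u$ reveals $\Sigma_u(b)$ and the neighbors of $u$. The answer to any probe depends on at most $\Delta+1$ bits of $b$, whose positions are determined by the probed variable.

A satisfying assignment of $\Phi_b$ \emph{decodes} to a partial solution for $b$. Here $w_u$ is the common value of the active blocks at $u$, or $\perp$ if there are none.

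\begin{lemma}\label{l:law}
Let $w$ be the decoding of $\sigma\sim\mu_{\Phi_b}$. There are numbers $z_u\in(0,z]$, determined by $h,\Delta,q_u$ and $\deg u$, such that
\begin{equation}\label{e:law}
\PP[X(w)=X]\ \propto\ 2^{-e(X)}\prod_{u\in X}z_u .
\end{equation}
Given $X(w)$, the partial solution $w$ is uniform. Given $w$, the clouds are independent, and each is uniform among its assignments that decode to $w_u$. Each source is clean for $w$ with probability at least $1-10^{-3}$.
\end{lemma}
\begin{proof}
The cloud of $u$ has $a_u=(2^h-q_u)^M$ assignments with no active block. For each $x\in\Sigma_u(b)$, it has $a'_u=(2^h-q_u+1)^M-a_u$ assignments whose set of active values is $\{x\}$. Bernoulli's inequality gives $a_u/a'_u\le 2^h/M=2^{-\Delta}z$. The satisfying assignments that decode to a given $w$ form a product set of size $\prod_{u\in X(w)}a_u\prod_{u\notin X(w)}a'_u$. This proves the two conditional statements.

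By linear independence, there are $2^{-e(U\setminus X)}\prod_{u\notin X}q_u$ partial solutions with erased set $X$. Since $e(U\setminus X)=|E|-\sum_{u\in X}\deg u+e(X)$, we obtain \eqref{e:law} with $z_u=2^{\deg u}a_u/(q_ua'_u)\le z$.

Under \eqref{e:law}, a vertex is erased with probability at most $z$ given the status of all other vertices. So a fixed set of $j$ vertices is erased with probability at most $z^j$. At most $(\ee\Delta)^\ell$ connected sets of size $\ell$ contain a given vertex~\cite{BCKL13}. A source therefore fails to be clean with probability at most
\[
\sum_{\ell\ge1}(\ee\Delta)^\ell\,2^\ell z^{\ell/8}=\sum_{\ell\ge1}(2\ee\cdot10^{-4})^\ell<10^{-3}.\qedhere
\]
\end{proof}

We need two properties of a network, one for each side of the separation.

\begin{definition}
A \emph{lazy sampler} for a network is a randomized algorithm with memory and with oracle access to an arbitrary right-hand side $(b,\xi)$. It answers every sequence of vertex queries exactly according to a uniform solution of \eqref{e:net}, and each query reads $O_\Delta(1)$ entries of $(b,\xi)$ in expectation.

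A network is \emph{sensitive} if $|\Diff(w,w')|\ge10^{-6}N$ whenever $w,w'$ are partial solutions for $b,b'$ and some source $i$ with $b_i\ne b'_i$ is clean for both.
\end{definition}

The next two theorems transfer these properties to the formulas. They are proved in Appendices~\ref{a:upper} and~\ref{a:lower}.

\begin{theorem}\label{t:upper}
If the network has a lazy sampler, then $\{\Phi_b\}$ has an exact access algorithm with $O_{k,\Delta}(1)$ expected probes per query. A query makes at most one call to the lazy sampler and takes $O_{k,\Delta}(1)$ further expected time.
\end{theorem}

\begin{theorem}\label{t:lower}
There is $c=c(k,\Delta)>0$ such that if the network is sensitive, then every $(t,c)$-algorithm for $\{\Phi_b\}$ that uses $s$ bits has $(s+1)t\ge c|I|$.
\end{theorem}

It remains to find networks that have both properties and many sources.

\begin{theorem}\label{t:expander}
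For an absolute constant $\Delta$ and every large $N$, there is a sensitive network of width $\Delta$ on $N$ vertices that has $I=U$ and admits a lazy sampler.
\end{theorem}

\begin{theorem}\label{t:layered}
For every $\eps>0$ there is $\Delta$ such that, for infinitely many $N$, there is a sensitive network of width $\Delta$ on $N$ vertices with $|I|=\Omega(N^{1-\eps})$. It has a lazy sampler that takes $O_\eps(1)$ expected time per query, given access to the adjacency lists of $G$ and no preprocessing.
\end{theorem}

\section{Proof of Theorem~\ref{t:expander}}\label{s:expander}

Fix a large $\rho$, let $G$ be an expander on $N$ vertices, and put $\gamma=1/1600$. By \eqref{e:mix},
\begin{equation}\label{e:sparse}
e(T)\le(\gamma D/2+\sqrt D)|T|\le\rho|T|\qquad\text{whenever }|T|\le\gamma N.
\end{equation}
Give each vertex $u$ a good pair $(K_u,W_u)$, with coordinates indexed by the edges at $u$. Let $f_{u,e}(x)=x(e)$. Make every vertex a source, with $g_u$ a nonzero linear form on $W_u$ that vanishes on $K_u$. The width is $\Delta=D$, and linear independence is proved in Lemma~\ref{l:dual}.

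For $y\in\FF_2^E$, let $y|_u$ be its restriction to the edges at $u$, and let $Z(y)=\{u:y|_u\neq0\}$.

\begin{lemma}\label{l:large}
The good pairs can be chosen so that every $y$ with $|Z(y)|\ge\gamma N/2$ has $y|_u\notin K_u^\perp$ at more than $\gamma N/8$ vertices $u$.
\end{lemma}
\begin{proof}
Choose the pairs independently and uniformly among good pairs. By Lemma~\ref{l:good}, a fixed nonzero word lies in $K_u^\perp$ with probability at most $2^{1-3D/4}$. Let $m\ge\gamma N/2$. There are at most $(2\ee/\gamma)^m$ sets $Z$ of size $m$, and at most $2^{e(Z)}\le2^{Dm/2}$ vectors $y$ with $Z(y)=Z$. For each such $y$, the probability that $y|_u\in K_u^\perp$ for at least $3m/4$ vertices of $Z$ is at most $2^m(2^{1-3D/4})^{3m/4}\le 4^m2^{-9Dm/16}$. The total failure probability is at most $\sum_{m\ge1}(8\ee\gamma^{-1}2^{-D/16})^m<1$.
\end{proof}

We fix such a choice.

\subsection{A closure with a random threshold}

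For $\lambda\in[4\rho,8\rho]$ and $Q\subseteq U$ with $|Q|\le\gamma N/8$, define
\[
\varphi_\lambda(T)=e(T)-\lambda|T|,\qquad F(\lambda,Q)=\max\{\varphi_\lambda(T):Q\subseteq T\subseteq U,\ |T|\le\gamma N\}.
\]
Let $T_\lambda(Q)$ be a maximizer of largest size. For a fixed $\lambda$, adding one vertex to $Q$ may enlarge this set greatly. The next lemma shows that this does not happen on average over $\lambda$. Part (ii) is the usual nesting property of supermodular maximizers~\cite{Top78}.

\begin{lemma}\label{l:closure}
Let $|Q|\le\gamma N/8$. In (ii) and (iii), let $Q'=Q\cup\{u\}$ also have size at most $\gamma N/8$.
\begin{enumerate}[(i)]
\item $|T_\lambda(Q)|\le\frac43|Q|\le\gamma N/6$.
\item $T_\lambda(Q)\subseteq T_\lambda(Q')$.
\item If $\lambda$ is uniform in $[4\rho,8\rho]$, then $\EE\,|T_\lambda(Q')\setminus T_\lambda(Q)|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $T=T_\lambda(Q)$ and $T'=T_\lambda(Q')$. By \eqref{e:sparse},
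\[
(\rho-\lambda)|T|\ge\varphi_\lambda(T)\ge\varphi_\lambda(Q)\ge-\lambda|Q|,
\]
which gives (i). Hence $T\cup T'$ is feasible for $Q'$, and $T\cap T'$ is feasible for $Q$. Since $\varphi_\lambda$ is supermodular,
\[
\varphi_\lambda(T\cup T')\ge\varphi_\lambda(T')+\varphi_\lambda(T)-\varphi_\lambda(T\cap T')\ge\varphi_\lambda(T').
\]
As $T'$ is a largest maximizer, (ii) follows.

The function $F(\cdot,Q)$ is a maximum of finitely many affine functions. Its derivative is $-|T_\lambda(Q)|$ at all but finitely many $\lambda$. Moreover $F(\lambda,Q)-\lambda\le F(\lambda,Q')\le F(\lambda,Q)$, where the first inequality holds because $T\cup\{u\}$ is feasible for $Q'$. Therefore
\[
\int_{4\rho}^{8\rho}\bigl(|T_\lambda(Q')|-|T_\lambda(Q)|\bigr)\,d\lambda
=\bigl[F(4\rho,Q')-F(4\rho,Q)\bigr]+\bigl[F(8\rho,Q)-F(8\rho,Q')\bigr]\le8\rho .
\]
Dividing by $4\rho$ and using (ii) gives (iii).
\end{proof}

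\begin{lemma}\label{l:dual}
Let $|Q|\le\gamma N/8$ and $T=T_\lambda(Q)$. Suppose that the left-hand side of a linear combination of the equations \eqref{e:net} does not depend on $w_u$ for any $u\notin Q$. Then the combination uses only sources in $T$ and edges inside $T$. In particular, the equations are linearly independent.
\end{lemma}
\begin{proof}
Let $y_e$ and $x_u$ be the coefficients of the edge and source equations. For $u\notin Q$, the form $\langle y|_u,\cdot\rangle+x_ug_u$ vanishes on $W_u$. Restricting to $K_u$ shows that $y|_u\in K_u^\perp$. By Lemma~\ref{l:large}, $|Z(y)|<\gamma N/2$.

Suppose that $Y=Z(y)\setminus T$ is nonempty. Each $u\in Y$ has more than $16\rho$ edges in the support of $y$, and all of them end in $Z(y)\subseteq T\cup Y$. Hence
\[
e(T\cup Y)-e(T)>8\rho|Y|\ge\lambda|Y|.
\]
Since $|T\cup Y|\le\gamma N$, this contradicts the choice of $T$. So for $u\notin T$ we have $y|_u=0$, and then $x_u=0$ because $g_u\ne0$. For the last claim take $Q=\emptyset$, which gives $T=\emptyset$.
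\end{proof}

\subsection{The lazy sampler and sensitivity}

\begin{proof}[Proof of Theorem~\ref{t:expander}]
To \emph{read} a vertex $u$ is to read $b_u$ and the entries $\xi_e$ with $e\ni u$. The sampler draws $\lambda$ uniformly from $[4\rho,8\rho]$ once. Let $Q_j$ be the set of vertices among the first $j$ queries, and let $j_0=\lfloor\gamma N/8\rfloor$. During query $j\le j_0$, the sampler reads the vertices of $T_\lambda(Q_j)\setminus T_\lambda(Q_{j-1})$ and the next $\lceil N/j_0\rceil$ vertices of a fixed list of $U$. By Lemma~\ref{l:closure}, it reads $O_\Delta(1)$ entries in expectation. After $j_0$ queries it knows all of $(b,\xi)$ and reads nothing more.

The restriction of a uniform solution to $Q_j$ is uniform on an affine space. This space is cut out by the linear combinations of \eqref{e:net} that involve only unknowns in $Q_j$. By Lemma~\ref{l:dual}, the entries already read determine the right-hand sides of all these combinations. So the sampler knows the law of $(w_u)_{u\in Q_j}$, and it draws the $j$th answer from the conditional law given its earlier answers. By the chain rule it is exact.

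For sensitivity, let $w,w'$ and $i$ be as in the definition. Let $S$ be the smallest set that contains $i$ and has the following property: if $u\in S$ is erased in neither $w$ nor $w'$, and $w_u(e)\ne w'_u(e)$ for an edge $e=uv$, then $v\in S$. The set $S$ is connected, so more than $3|S|/4$ of its vertices are erased in neither. All of these lie in $\Diff(w,w')$, by the source equation at $i$ and by the edge equations elsewhere. For each of them $w_u+w'_u$ is a nonzero word of $W_u$, so it has more than $16\rho$ neighbors in $S$. Thus $e(S)>6\rho|S|$, and \eqref{e:sparse} forces $|S|>\gamma N$. Hence $|\Diff(w,w')|>3\gamma N/4\ge10^{-6}N$.
\end{proof}

\section{Proof of Theorem~\ref{t:layered}}

The sampler of Section~\ref{s:expander} solves large optimization problems and linear systems. To obtain constant time, we use a layered network that can be solved one vertex at a time.

Choose $\rho$ so large that $\Gamma:=\rho/200$ is at least $200^{1+1/\eps}$. Fix one good pair $(K,W)$ and a surjective linear map $\pi:W\to\FF_2^{8\rho}$ with kernel $K$. Let $N_0$ be a large multiple of $40000$, and let $L$ be the least integer with $(\Gamma/200)^L\ge N_0$. The vertices form layers $U_0,\dots,U_L$ of sizes $N_j=200^jN_0$, and $I=U_0$. Since $200^{L-1}<N_0^\eps$, we have $N\le 2N_L\le400N_0^{1+\eps}$. Thus $|I|=\Omega(N^{1-\eps})$.

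To join $U_j$ to $U_{j+1}$, take an expander on $U_j$. Split the neighborhood of each of its vertices into $200$ groups of size $8\rho$, and make each group the set of in-neighbors of one vertex of $U_{j+1}$. Every vertex of $U_j$ then has $D$ out-edges. A set $T\subseteq U_{j+1}$ arises from at most $|T|$ vertices of the expander, so \eqref{e:mix} gives
\begin{equation}\label{e:layer}
e(S,T)\le\frac{D|S||T|}{N_j}+2\sqrt{D|S||T|}\qquad(S\subseteq U_j,\ T\subseteq U_{j+1}).
\end{equation}

Number the vertices layer by layer. At each vertex, order the in-edges and the out-edges by their other endpoints, so that these orders can be read from the adjacency lists. Set $W_u=W$ for all $u$. If $e$ is the $a$th out-edge of $v$ and the $\ell$th in-edge of $u$, its equation is
\[
w_v(a)+\pi(w_u)_\ell=\xi_e .
\]
The equation of a source $u$ is $\pi(w_u)_1=b_u$. Every right-hand side can be solved layer by layer, so the equations are linearly independent. The width is at most $\Delta=2D$.

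\subsection{The lazy sampler}

Each vertex $u$ has an independent threshold $\theta_u$, uniform in $\{1,\dots,16\rho\}$ and drawn when first needed. A query $u$ is answered by $\Open(u)$ from Algorithm~\ref{alg:lazy}. One can think of $w_u$ as a secret sharing of $\pi(w_u)$. The first few shares can be handed out before the secret is known.

\begin{algorithm}[ht]
\caption{The lazy sampler for the layered network}\label{alg:lazy}
\begin{algorithmic}[1]
\Statex \textbf{Procedure} $\Out(v,a)$
\If{$w_v(a)$ is not stored}
  \If{fewer than $\theta_v-1$ coordinates of $w_v$ are stored}
     \State store a fair bit as $w_v(a)$
  \Else
     \State $\Open(v)$
  \EndIf
\EndIf
\State \Return $w_v(a)$
\Statex
\Statex \textbf{Procedure} $\Open(u)$
\If{$u$ is not open}
  \If{$u$ is a source}
     \State set $y_1\gets b_u$ and draw fair bits $y_2,\dots,y_{8\rho}$
  \Else
     \For{$\ell=1,\dots,8\rho$}
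        \State let $e$ be the $\ell$th in-edge of $u$, and suppose it is the $a$th out-edge of $v$
        \State $y_\ell\gets\Out(v,a)+\xi_e$
     \EndFor
  \EndIf
  \State draw $w_u$ uniformly from the words of $\pi^{-1}(y)$ that match its stored coordinates
  \State store $w_u$ and mark $u$ open
\EndIf
\State \Return $w_u$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:lazy}
Algorithm~\ref{alg:lazy} is exact, and each query opens at most two vertices in expectation.
\end{lemma}
\begin{proof}
Fix the thresholds and the queries, and append queries until every vertex is open. The sequence of calls is now deterministic. Let $p_u<16\rho$ be the number of coordinates of $w_u$ stored before $u$ is opened. As $(K,W)$ is good, exactly $2^{-p_u}|K|$ words of any coset of $K$ match them. So the final $w$ is always a solution of \eqref{e:net}. Each solution arises from exactly one outcome of the random choices, and that outcome has probability
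\[
2^{-(8\rho-1)|I|}\prod_{u\in U}2^{-p_u}\cdot\frac{2^{p_u}}{|K|}.
\]
This does not depend on the solution, which proves exactness.

Now fix only the queries, and consider one of them, to a vertex of $U_m$. Let $O_j$ be the number of vertices of $U_j$ that it opens. Then $O_m\le1$, and $O_j=0$ for $j>m$. Let $j<m$, and condition on the thresholds in the layers after $U_j$. This determines every call $\Out(v,\cdot)$ with $v\in U_j$, in every query. Suppose that $r_v$ distinct coordinates of $w_v$ have been requested before the present query, and $r'_v$ by its end. The present query can open $v$ only if $r_v<\theta_v\le r'_v$, which has probability at most $(r'_v-r_v)/(16\rho)$. Since $\sum_v(r'_v-r_v)\le8\rho\,O_{j+1}$, we get $\EE O_j\le\frac12\EE O_{j+1}$. Summing over $j$ proves the claim.
\end{proof}

\subsection{Sensitivity}

\begin{lemma}\label{l:sens}
The layered network is sensitive.
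\end{lemma}
\begin{proof}
Let $w,w'$ and $i$ be as in the definition. Put $m_j=\min\{\Gamma^j,N_j/40000\}$, so that
\[
m_0=1,\qquad 200m_j\le m_{j+1}\le\min\{\Gamma m_j,\,N_j/200\}.
\]
We construct sets $F_j\subseteq U_j$ of size $m_j$ such that $F_0\cup\dots\cup F_j$ is connected, and every vertex of $F_j$ that is erased in neither $w$ nor $w'$ lies in $\Diff(w,w')$. We start with $F_0=\{i\}$.

Suppose that $F_0,\dots,F_j$ are given. Their union has size less than $2m_j$. Since $i$ is clean for both partial solutions, fewer than $m_j/2$ of its vertices are erased in $w$ or $w'$. Hence $S_j=F_j\cap\Diff(w,w')$ has size greater than $m_j/2$.

If $j<L$, let $T\subseteq U_{j+1}$ consist of the heads of the out-edges of $S_j$ on which $w$ and $w'$ differ. By the edge equations, a vertex of $T$ that is erased in neither lies in $\Diff(w,w')$. Each vertex of $S_j$ sends more than $D/100$ edges to $T$. If $|T|\le N_j/200$, then \eqref{e:layer} gives $D|S_j|/200\le2\sqrt{D|S_j||T|}$, and so $|T|\ge\rho|S_j|/100\ge\Gamma m_j$. In either case $|T|\ge m_{j+1}$, and we take any $F_{j+1}\subseteq T$ of that size.

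Finally $\Gamma^L\ge N_L$, so $|S_L|>N_L/80000\ge10^{-6}N$.
\end{proof}

Opening a vertex takes $O_\rho(1)$ time and reads $O_\rho(1)$ entries, apart from the further vertices that it opens. Lemmas~\ref{l:lazy} and~\ref{l:sens} therefore prove Theorem~\ref{t:layered}.

\section{Proof of the main theorem}

The lower bound of Theorem~\ref{t:lower} uses long sequences of queries. For the expander network and $s=0$, short sequences suffice. We prove this in Appendix~\ref{a:short}.

\begin{proposition}\label{p:short}
Let $\{\Phi_b\}$ come from the network of Section~\ref{s:expander}. There is $c=c(k)>0$ with the following property. If a memory-less algorithm meets the requirements of a $(t,c)$-algorithm on all sequences of at most $2n/N$ queries, then $t\ge cN/2$.
\end{proposition}

We can now give the formal version of Theorem~\ref{t:main}.

\begin{theorem}\label{t:formal}
\leavevmode
\begin{enumerate}
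\item There is an absolute constant $A$ such that for every $k\ge A$ there is $c>0$ with the following property. For infinitely many $n$, there is a family of satisfiable $n$-variable $(k,A2^{k/2})$-formulas, differing only in their signs, for which
\begin{enumerate}[(a)]
\item there is an exact access algorithm with $O_k(1)$ expected probes per query;
\item every $(t,c)$-algorithm that uses $s$ bits has $(s+1)t\ge cn$;
\item for $s=0$, the bound $t\ge cn$ holds even if the requirements are imposed only on sequences of at most $Ak2^{k/2}$ queries.
\end{enumerate}
\item For every $\eps>0$ there is $A=A(\eps)$ such that for every $k\ge A$ there is $c>0$ with the following property. For infinitely many $n$, there is a family of satisfiable $n$-variable $(k,A2^{k/2})$-formulas, differing only in their signs, for which
\begin{enumerate}[(a)]
\item there is an exact access algorithm with $O_{k,\eps}(1)$ expected time per query and no preprocessing;
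\item every $(t,c)$-algorithm that uses $s$ bits has $(s+1)t\ge cn^{1-\eps}$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Apply the encoding of Section~\ref{s:encode} to the networks of Theorem~\ref{t:expander} for part 1, and to those of Theorem~\ref{t:layered} for part 2. In both cases $\Delta$ does not depend on $k$. So the degree is $O_\Delta(2^{k/2})$, and the size of a cloud is $n/N=O_\Delta(k2^{k/2})$. The formulas are satisfiable, since every cloud can be erased.

Both statements (a) follow from Theorem~\ref{t:upper}. In part 2, each adjacency list that the lazy sampler needs is supplied by one probe. Both statements (b) follow from Theorem~\ref{t:lower}, and 1(c) follows from Proposition~\ref{p:short}. In each case we decrease $c$ to absorb the constant factors, which only strengthens the hypothesis on the algorithm.
\end{proof}

\section{Concluding remarks}

Since $n$ probes reveal the whole formula, the memory-less lower bound in part 1 of Theorem~\ref{t:formal} is optimal up to a constant factor. The algorithm in that part has the network built in, and we bound only its probes. We do not know a single family that has constant time with memory and needs $\Omega(n)$ probes without it. Nor do we know whether the tradeoff $(s+1)t=\Omega(n)$ is tight for intermediate values of $s$.

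The families in Theorem~\ref{t:formal} are specially constructed and are not closed under deleting clauses. For families that are closed, such as the family of all $(k,d)$-formulas with $d$ in the local lemma range, Theorem~\ref{t:radius} controls the radius. It does not usefully control the number of probes when balls grow exponentially. It would be interesting to know whether memory can save more than a polynomial in the number of probes for such a family.

\appendix

\section{Proof of Theorem~\ref{t:upper}}\label{a:upper}

We first generate the erased set locally. We use coupling towards the past~\cite{FGWWY25}, as in~\cite{DM25}.

\begin{lemma}\label{l:erase}
There is a procedure that answers queries ``is $u\in X$?'' according to one set $X$ with law \eqref{e:law}. Conditional on all earlier computation, each call takes $O_{k,\Delta}(1)$ expected time and probes.
\end{lemma}
\begin{proof}
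Under \eqref{e:law}, if $j$ neighbors of $u$ are erased, then $u$ is erased with conditional probability
\[
p_u(j)=\frac{z_u2^{-j}}{1+z_u2^{-j}}\le z .
\]
Consider updates $(u,\tau)$ for $u\in U$ and integers $\tau\le0$, ordered first by the sweep $\tau$ and then by $u$. Each has an independent uniform number $R_{u,\tau}\in[0,1]$, whose bits are drawn as needed. An update is evaluated as follows. If $R_{u,\tau}>z$, its value is $0$. Otherwise we recursively evaluate the latest earlier update at each neighbor of $u$, and let $j$ be the number of ones obtained. The value is then $1$ if $R_{u,\tau}\le p_u(j)$, and $0$ otherwise. All values are stored and reused. We put $u\in X$ if $(u,0)$ has value $1$.

An update that is not yet stored uses a fresh random number. It makes recursive calls with probability $z$, and then at most $\Delta$ of them. Given the past, the number of calls is therefore dominated by the total size of a branching process with mean offspring $\Delta z\le1/2$. This proves termination and the cost bound.

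Now run the systematic scan Glauber dynamics through sweeps $-T+1,\dots,0$ with the same numbers $R_{u,\tau}$, starting from an independent sample of \eqref{e:law}. Its final state has law \eqref{e:law}. This state equals $X$ unless the recursion from some $(u,0)$ reaches sweep $-T$, and the probability of that tends to $0$ as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $X$ be given by Lemma~\ref{l:erase}. Let $\xi_e$ be an independent fair bit if $e$ meets $X$, and $0$ otherwise. These entries are generated on demand and stored. We run the lazy sampler on $(b,\xi)$ with independent randomness, and supply each requested $b_u$ by one probe.

At the first query to the cloud of $u$, we ask the lazy sampler for its value at $u$, and replace that value by $\perp$ if $u\in X$. We then draw and store a uniform assignment of the cloud that decodes to the result. This takes $O_{k,\Delta}(1)$ expected time by rejection sampling. All queries to the cloud are answered from the stored assignment.

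Condition on $X$. Every $\xi$ has the same number of solutions. So, averaged over $\xi$, the sampler's solution is uniform among all vectors that satisfy the source equations and the homogeneous equations of the edges inside $U\setminus X$. Its restriction to $U\setminus X$ is thus a uniform partial solution with erased set $X$. By Lemma~\ref{l:law}, the answers follow $\mu_{\Phi_b}$ exactly.

For each fixed $(b,\xi)$, the lazy sampler reads $O_\Delta(1)$ entries per query in expectation. Each entry needs at most two calls to the procedure of Lemma~\ref{l:erase}, and each call has bounded expected cost given the past. The cost bounds follow.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}

We find two inputs that differ in few bits and lead to the same memory state. Sensitivity forces their assignments far apart, but a query with few probes is unlikely to tell them apart.

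\begin{proof}[Proof of Theorem~\ref{t:lower}]
Put $\kappa=8\cdot10^{-7}N/n$, which depends only on $k$ and $\Delta$. Let $c=\kappa/(400(\Delta+1))$ and $j=40(s+1)$. If $j>10^{-7}|I|$, then $s+1\ge c|I|$ and we are done because $t\ge1$. So assume $j\le10^{-7}|I|$.

Let $b\in\FF_2^I$ be uniform. Let $R$ consist of the public tape and the private coins for $n+1$ queries. Query all variables of $\Phi_b$ in a fixed order. Let $\sigma(b,R)$ be the resulting assignment, and $\mathsf{mem}(b,R)$ the memory state afterwards. Let $\tau_v(b,R)$ be the answer given if the next query is $v$. By the error bound, $\PP[\tau_v(b,R)\ne\sigma_v(b,R)]\le c$ for each $v$.

Let $J\subseteq I$ be a uniform set of size $j$, independent of $(b,R)$. Let $b'$ be a conditionally independent copy of $b$ given
\[
R,\qquad J,\qquad (b_i)_{i\notin J},\qquad \mathsf{mem}(b,R).
\]
Then $(b',R,J)$ has the same law as $(b,R,J)$. Moreover $b'$ agrees with $b$ outside $J$, and $\mathsf{mem}(b',R)=\mathsf{mem}(b,R)$. Let $H$ be the Hamming distance between $\sigma(b,R)$ and $\sigma(b',R)$.

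We first bound $\EE H$ from below. Given $R$, $J$ and the bits outside $J$, the memory state divides $\FF_2^J$ into at most $2^s$ classes. By Hoeffding's inequality, a Hamming ball of radius $j/4$ has at most $2^j\ee^{-j/8}$ points. Summing over the classes $P$,
\[
\PP[\,b,b'\text{ differ in at most }j/4\text{ places}\,]\le\sum_P\frac{|P|}{2^j}\cdot\frac{2^j\ee^{-j/8}}{|P|}\le2^s\ee^{-5(s+1)}<0.01 .
\]
Call a source \emph{bad} for $(b,R)$ if $\sigma(b,R)$ does not satisfy $\Phi_b$, or if the source is not clean for its decoding. By Lemma~\ref{l:law}, each source is bad with probability at most $10^{-3}+c\le0.002$. Since $J$ is independent of $(b,R)$, Markov's inequality shows that $J$ contains $j/8$ or more bad sources with probability at most $0.016$. The same holds for $(b',R)$.

So with probability at least $0.9$, some source $i$ has $b_i\neq b'_i$ and is bad for neither input. By sensitivity, the two decodings then differ at $10^{-6}N$ or more vertices. At a vertex outside $J$ the decoding rule is the same for $b$ and $b'$, so different decodings require different assignments of its cloud. Hence
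\[
\EE H\ge0.9\,(10^{-6}N-j)\ge\kappa n .
\]

For the upper bound, fix $v$. The computations of $\tau_v(b,R)$ and $\tau_v(b',R)$ start from the same memory state and use the same randomness. They agree unless the first makes more than $t$ probes, or one of its first $t$ probes depends on a bit in $J$. Those $t$ probes depend on at most $(\Delta+1)t$ bits, whose positions are determined by $(b,R)$. Therefore
\[
\PP[\sigma_v(b,R)\ne\sigma_v(b',R)]\le2c+\PP[\tau_v(b,R)\ne\tau_v(b',R)]\le3c+\frac{(\Delta+1)tj}{|I|}.
\]
Summing over $v$ and comparing the two bounds gives $(\Delta+1)tj/|I|\ge\kappa-3c\ge\kappa/2$. Thus $(s+1)t\ge c|I|$.
\end{proof}

\section{Proof of Proposition~\ref{p:short}}\label{a:short}

This argument uses an overlap gap, in the spirit of~\cite{GS17}. We also use the small-set expansion theorem~\cite[Chapter 9]{OD14}. It states that if $b\in\FF_2^N$ is uniform, $b'$ is obtained by flipping each bit independently with probability $p\le1/2$, and $P\subseteq\FF_2^N$ has density $\alpha$, then
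\begin{equation}\label{e:sse}
\PP[b\in P,\ b'\in P]\le\alpha^{1/(1-p)}\le\alpha^{1+p}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:short}]
Put $\beta=\gamma/8$. Let $R$ consist of the public tape and separate private coins for each variable. Let $\sigma(b,R)$ list the answers to all variables. As the algorithm is memory-less, the restriction of $\sigma(b,R)$ to any two clouds is within total variation distance $c$ of the corresponding marginal of $\mu_{\Phi_b}$.

Define a partial solution $w(b,R)$ for $b$ as follows. Erase $u$ if its cloud has no active block or meets a violated clause. Otherwise give $u$ the value of its active blocks. By Lemma~\ref{l:law} and a union bound over the edges at $u$, the vertex $u$ is erased with probability at most $z+(D+1)c$.

Fix $R$, and call $b$ \emph{typical} if $|X(w(b,R))|\le\beta N$. Let $w,w'$ come from typical inputs $b,b'$, and put
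\[
S=\Diff(w,w'),\qquad Y=S\cup X(w)\cup X(w').
\]
Each vertex of $S$ has more than $16\rho$ neighbors in $Y$. If $|Y|\le\gamma N$, then \eqref{e:sparse} gives $8\rho|S|\le e(Y)\le\rho(|S|+2\beta N)$, so $|Y|\le3\beta N$. Otherwise $|S|>6\beta N$. The number of vertices at which $w$ and $w'$ differ, with $\perp$ counted as a symbol, lies between $|S|$ and $|Y|$. It is therefore either at most $3\beta N$ or greater than $6\beta N$.

By the triangle inequality, the first alternative defines an equivalence relation on typical inputs. Equivalent inputs agree outside $Y$, and $|Y|\le3\beta N$ for them. So every class lies in a Hamming ball of radius $3\beta N$ and has density at most $2^{-N/2}$. Now draw $b,b'$ as in \eqref{e:sse}, with $p=c/t$. Summing over classes and averaging over $R$,
\begin{equation}\label{e:classes}
\PP[\,b,b'\text{ are typical and equivalent}\,]\le2^{-pN/2}.
\end{equation}

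On the other hand, $t$ probes depend on at most $(D+1)t$ bits of $b$. So each variable has different values in $\sigma(b,R)$ and $\sigma(b',R)$ with probability at most $c+(D+1)tp=(D+2)c$. A vertex $u$ lies in $\Diff(w,w')$ only if $b_u\ne b'_u$ or the assignment of its cloud changes. This has probability at most $c+(D+2)cn/N$.

Since $z\le10^{-32}$, we can choose $c=c(k)$ so small that each of $|X(w)|$, $|X(w')|$ and $|\Diff(w,w')|$ has mean at most $\beta N/10$. With probability at least $0.7$ all three are at most $\beta N$, and then $b,b'$ are typical and equivalent. By \eqref{e:classes} we get $pN\le2$, that is, $t\ge cN/2$.
\end{proof}

\section{Proof of Theorem~\ref{t:radius}}\label{a:radius}

We insert the clauses one at a time, as in~\cite{WY24,LWYZZ26}, and schedule the insertions by a network decomposition, as in~\cite{GKM17,FY18}. The given algorithm is used only to show that each insertion can be repaired locally.

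We need the following theorem of Linial and Saks~\cite{LS93}. The nodes of a graph with $O(n)$ nodes can be randomly colored with $O(\log n)$ colors so that, with probability at least $1-n^{-c}$, any two nodes in the same monochromatic component are at distance $O(\log n)$ in the graph. The color of a node depends only on the graph and on independent random labels within distance $O(\log^2n)$ of it.

\begin{proof}[Proof of Theorem~\ref{t:radius}]
Let $\Phi\in\cF$, and fix any ordering $C_1,\dots,C_m$ of its clauses, where $m\le dn$. Let $\Phi_i\in\cF$ consist of the first $i$ clauses. Let $B_i$ be the set of variables within distance $r$, in $\Phi$, of a variable of $C_i$.

Run the given algorithm on $\Phi_i$ and query every variable outside $B_i$. It never probes a variable of $C_i$, so it behaves identically on $\Phi_{i-1}$. Hence the marginals of $\mu_{\Phi_{i-1}}$ and $\mu_{\Phi_i}$ on $V\setminus B_i$ are within total variation distance $2\delta$.

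Start from a uniform assignment. At step $i$, keep the values outside $B_i$, and redraw $B_i$ uniformly subject to the clauses of $\Phi_i$ that meet $B_i$. If this is impossible, set $B_i$ to zero. This step depends only on the values outside $B_i$, and it preserves $\mu_{\Phi_i}$. It therefore maps $\mu_{\Phi_{i-1}}$ to within $2\delta$ of $\mu_{\Phi_i}$. So the final assignment is within $2m\delta$ of $\mu_\Phi$, for every ordering chosen independently of the redraws.

Say that two clauses \emph{conflict} if some variable is within distance $r+1$ of both. One step can affect another directly only if their clauses conflict. Apply the Linial--Saks coloring to the conflict graph, and order the clauses by color, breaking ties lexicographically. All random choices are read from the public tape, at addresses determined by the relevant clause or variable.

The final value of $v$ depends only on the steps that redraw $v$, and on the steps reached from them by chains of conflicts that run backwards in the ordering. Suppose the coloring succeeds. Colors do not increase along such a chain, and each stretch of one color stays in one monochromatic component. So the chain stays within distance $O(\log^2n)$ of its start in the conflict graph. The relevant colors and steps can thus be computed from the ball of radius $O(r\log^2n)$ around $v$ in $\Phi$.

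The memory-less algorithm explores this ball and simulates those steps. It answers $0$ if the ball does not suffice. When the coloring succeeds, all its answers agree with the final assignment, so its error is at most $2dn\delta+n^{-c}$.
\end{proof}

\end{document}
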